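# Width-Free PAC-Bayesian Bounds for Adversarially Robust Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Xiao, Sun and Luo (2023) bounded the robust generalization gap of a ReLU network of depth $d$ and width $h$ in terms of $d^2h\,\Phi$, where $\Phi$ is the spectral complexity. We show that, up to logarithms, $d^2h$ can be replaced by $\rho+dT$. Here $\rho$ is the sum of the stable ranks of the layers, and $T$ counts the singular directions of the first layer that are strong enough for the attack to use. The new factor never exceeds $2dh$, and it is bounded in terms of the norms, the margin and the attack radius alone. The result needs no new assumption and contains neither the width nor the input dimension. Without an attack, it reduces the dependence on the inverse margin in a recent width-free bound of Shamir (2026) from quartic to quadratic. We also prove that $T$ cannot be removed. For two-layer networks with $\|W_1\|_F\|W_2\|_F\le1$, inputs of norm $B$, margin $\gamma$ and $\ell_2$ attacks of radius $\gamma\ll\epsilon\ll B$, uniform robust generalization takes $\tilde\Theta(B^2\epsilon^2/\gamma^4)$ samples, although $\tilde O(B^2/\gamma^2)$ suffice for standard generalization.

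## 1 Introduction

Adversarially trained deep neural networks (DNNs) often have small robust error on the training set and much larger robust error on new data (Madry et al., 2018). Norm-based bounds offer one way to study this gap. In the standard setting, Neyshabur, Bhojanapalli and Srebro (2018) proved a PAC-Bayesian bound in terms of the spectral and Frobenius norms of the layers. Xiao, Sun and Luo (2023) showed that the same bound holds under attack, once the input radius $B$ is replaced by $B+\epsilon$.

Both bounds contain a factor $d^2h$. It grows when neurons are split into rescaled copies, although splitting changes neither the function nor the singular values. A factor this large could also hide a real difference between the two settings. We therefore ask what remains of it in each setting.

For a network $f_{\mathbf w}$ with weight matrices $W_1,\dots,W_d$, put

$$\Pi=\prod_{i=1}^d\|W_i\|_2,\qquad r_i=\frac{\|W_i\|_F^2}{\|W_i\|_2^2},\qquad r_{d+1}=1,\qquad \rho=\sum_{i=1}^d r_i .$$

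The spectral complexity is $\Phi(f_{\mathbf w})=\Pi^2\rho$. Given an attack radius $\epsilon$ and a margin $\gamma$, define the *attack dimension* $T$ and the *robust spectral complexity* $\Psi$ by

$$T=\#\Big\{j:\ \epsilon\,\sigma_j(W_1)\prod_{i=2}^d\|W_i\|_2>\frac\gamma4\Big\},\qquad 
\Psi(f_{\mathbf w})=\Pi^2\Big(\sum_{i=1}^d\sqrt{r_i\,(r_{i+1}+T)}\Big)^2, \tag{1}$$

where $\sigma_j(W_1)$ are the singular values of $W_1$.

**Theorem (Informal).** *With high probability over $m$ samples, ReLU networks of all widths satisfy*

$$\text{robust generalization gap}\le\tilde O\Big(\sqrt{(B+\epsilon)^2\,\Psi(f_{\mathbf w})/(\gamma^2m)}\Big).$$

*The dependence on $T$ is necessary, already for two layers.*

**Technical Proof.** We first reduce the attack to a list of $\exp(\tilde O(T))$ perturbations that is fixed before the weights are seen. We then construct a randomized network that is accurate on the whole list. It samples each hidden layer at several resolutions, and its errors add in squares across layers. For the lower bound, we build a network that checks a certificate supplied by the adversary. The attack then reads information from the weights that clean inputs cannot reach.

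Our contributions are the following.

1. Main result: a robust generalization bound that is free of width and input dimension. Up to logarithms, its complexity term is smaller than that of Xiao et al. (2023) by a factor of at least $d/2$ for every network, and by an unbounded factor for wide networks.
2. A width-free standard bound that is polynomial in the stable ranks and quadratic in the inverse margin.
3. A matching lower bound for two-layer networks, which separates robust from standard generalization under $\ell_2$ attacks.
4. An extension to arbitrary bounded attacks.

## 2 Related Work

**Norm-Based Generalization.** Bartlett, Foster and Telgarsky (2017) use $(2,1)$-norms, which can exceed Frobenius norms by a factor $\sqrt h$. Golowich, Rakhlin and Shamir (2018) avoid the width by using the product of all Frobenius norms. The closest result in the standard setting is that of Shamir (2026), whose width-free bound depends on $\sum_i r_ir_{i+1}$ and on the fourth power of the inverse accuracy. His proof samples neurons according to the column norms of the next layer and tracks squared errors across layers. Ours shares both features.

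**Rademacher Complexity and Covering Number.** Yin, Ramchandran and Bartlett (2019) and Awasthi, Frank and Mohri (2020) study the adversarial Rademacher complexity of linear and shallow models. The dimension factor in their lower bounds comes from the Euclidean radius of a non-Euclidean attack ball, and it disappears for $\ell_2$ attacks. For DNNs, Xiao et al. (2022) cover the weight space and pay for the width. Mustafa, Lei and Kloft (2022) cover the perturbation set and pay for the input dimension. Xiao, Sun, Long and Su (2024) use entrywise $\ell_1$ norms. Our Lemma 4 combines the perturbation net of Mustafa et al. with a low-rank truncation of the first layer, as used by Magen and Shamir (2023).

**PAC-Bayes Analysis.** Farnia, Zhang and Tse (2019) treat particular attacks under a gradient assumption. Xiao et al. (2023) remove the assumption by working with the robust margin operator, which we also use.

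**Multilevel Estimation and Codes.** Telescoping over accuracies is the principle of multilevel Monte Carlo (Giles, 2008). Daniely and Granot (2024) use this principle to compress two-layer networks. Our lower bound adapts the nested local tests of Kumar and Mon (2024), in the form given by Cohen and Yankovitz (2024) with expander codes (Sipser and Spielman, 1996).

## 3 Preliminaries

### 3.1 Notations

The training set consists of $m\ge2$ independent examples $(x,y)$ from a distribution $\mathcal D$ on $\{x\in\mathbb R^n:\|x\|\le B\}\times[k]$, where $k\ge2$. Vector norms are Euclidean unless marked otherwise. A network of depth $d\ge2$ is

$$f_{\mathbf w}(x)=W_d\,\phi(W_{d-1}\cdots\phi(W_1x)),\qquad \phi(t)=t_+=\max(t,0).$$

We write $h$ for the largest number of units in a layer. In (1) the matrices are nonzero; otherwise all margins vanish and there is nothing to bound. The letters $C,c$ denote positive absolute constants that may change between occurrences.

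### 3.2 Standard Margin Loss and Robust Margin Loss

The margin and robust margin operators are

$$M(v,y)=v[y]-\max_{j\ne y}v[j],\qquad RM(f(x),y)=\min_{\|x'-x\|\le\epsilon}M(f(x'),y).$$

The map $M(\cdot,y)$ is 2-Lipschitz in the $\ell_\infty$ norm. The corresponding losses are

$$L_\gamma(f)=\mathbb P_{\mathcal D}[M(f(x),y)\le\gamma],\qquad R_\gamma(f)=\mathbb P_{\mathcal D}[RM(f(x),y)\le\gamma].$$

A hat denotes the empirical version.

## 4 Robust Generalization Bound

**Theorem 1 (Main Result: Width-Free Robust Generalization Bound).** *Fix $d\ge2$, $B,\gamma>0$, $\epsilon\ge0$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over the training set, every $d$-layer ReLU network, of any widths, satisfies*

$$R_0(f_{\mathbf w})-\hat R_\gamma(f_{\mathbf w})\le C\sqrt{\frac{(B+\epsilon)^2\,\Psi(f_{\mathbf w})\ln^6(mk)}{\gamma^2m}+\frac{\ln(1/\delta)}m}.$$

**Remark.** The definition of $T$ and the Cauchy–Schwarz inequality give

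$$T\le\min\Big\{\operatorname{rank}W_1,\ \frac{16\,r_1\epsilon^2\Pi^2}{\gamma^2}\Big\},\qquad 
\Psi\le(\rho+dT)\,\Phi\le2dh\,\Phi. \tag{2}$$

In particular, Theorem 1 yields a bound that depends on the weights only through their spectral and Frobenius norms.

**Theorem 2 (Xiao, Sun and Luo, 2023).** *With probability at least $1-\delta$, every ReLU network of depth $d$ and width $h$ satisfies*

$$R_0(f_{\mathbf w})-\hat R_\gamma(f_{\mathbf w})\le O\left(\sqrt{\frac{(B+\epsilon)^2d^2h\ln(dh)\,\Phi(f_{\mathbf w})+\ln\frac{dm}\delta}{\gamma^2m}}\right).$$

The comparisons below ignore logarithmic factors.

**Comparison with Existing Robust Generalization Bounds.** By (2), Theorem 1 replaces $d^2h$ by $\rho+dT\le2dh$. If the norms stay fixed as the width grows, Theorem 2 diverges and Theorem 1 stays bounded.

The bound of Xiao et al. (2024) has $\Pi(\sum_ia_i^{2/3})^{3/2}$ in place of $\sqrt\Psi$, where $a_i=\|W_i\|_1/\|W_i\|_2$ and $\|W_i\|_1$ is the entrywise norm. Since $r_i\le a_i$, we have

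$$\sqrt\Psi/\Pi\le\rho+\sum_i\sqrt{Tr_i}\le2\sum_ia_i\le 2\Big(\sum_ia_i^{2/3}\Big)^{3/2}$$

whenever $T\le\|W_i\|_1^2/\|W_i\|_F^2$ for every $i$. This ratio is the effective number of nonzero entries of $W_i$. For a dense $h\times h$ layer it has order $h^2$, while $T\le h$. For networks of such layers, $\Psi$ is smaller than the square of their complexity by a factor of order at least $h$. Their bound can be the smaller one only if some layer has fewer than $T$ effective entries.

**Comparison with Existing Standard Generalization Bounds.** For $\epsilon=0$ we have $T=0$, and the sample size required by Theorem 1 is of order

$$\Big(\frac{B\Pi}\gamma\Big)^2\Big(\sum_i\sqrt{r_ir_{i+1}}\Big)^2\le d\,\Big(\frac{B\Pi}\gamma\Big)^2\sum_ir_ir_{i+1}.$$

The corresponding quantity in Shamir (2026) is $(B\Pi/\gamma)^4\sum_ir_ir_{i+1}$. Ours is therefore smaller once $B\Pi/\gamma>\sqrt d$, and its exponent 2 is already necessary for linear predictors. Moreover, $r_i$ is at most the sum of the row norms of $W_i$ divided by $\|W_i\|_2$. Hence $\sqrt\Psi$ is at most the spectral complexity of Bartlett et al. (2017) with zero reference matrices.

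## 5 Analysis of Adversarially Robust Generalization

In Theorem 1 the attack enters through both $B+\epsilon$ and $T$. The next result shows that the second dependence is real.

**Theorem 3 (Lower Bound).** *Let $B,\epsilon,\gamma,\Lambda>0$ and $\tau=\epsilon^2\Lambda^2/\gamma^2$. Suppose that $\tau\ge C$ and $B/\epsilon\ge(\ln\tau)^C$, for a sufficiently large absolute constant $C$. Let $\mathcal H$ consist of the two-layer ReLU networks with two outputs, at most $\tau$ hidden units, and $\|W_1\|_F\|W_2\|_F\le\Lambda$. There are an input dimension $n$, a distribution $\mathcal D$ with $\|x\|\le B$, and an integer*

$$m_0\ge c\,\tau\,\frac{B^2\Lambda^2}{\gamma^2}=c\,\frac{B^2\epsilon^2\Lambda^4}{\gamma^4}$$

*with the following properties.*

1. *If $m\le m_0/2$, then almost surely some $f\in\mathcal H$ has $\hat R_\gamma(f)=0$ and $R_0(f)\ge1/2$.*
2. *If $m\ge m_0/2$, then $\mathbb E\sup_{f\in\mathcal H}\big(R_0(f)-\hat R_\gamma(f)\big)\ge\frac18\sqrt{m_0/m}$.*

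*Both statements remain true if $\mathcal H$ is restricted to networks with $L_\gamma(f)=0$.*

**Tightness of the Main Result.** Networks in $\mathcal H$ have $T\le\tau$ and $\Psi\le4(1+T)\Lambda^2$. Theorems 1 and 3 therefore agree up to logarithms in each of $B,\epsilon,\gamma,\Lambda$ and $m$.

**Standard and Robust Sample Complexity.** Without an attack, $\tilde O(B^2\Lambda^2/\gamma^2)$ samples suffice for $\mathcal H$. The attack multiplies the requirement by $\tau$, which can be arbitrarily large even when $B+\epsilon$ is very close to $B$. Thus replacing $B$ by $B+\epsilon$ does not in general turn a standard bound into a robust one. In particular, this substitution fails for the Frobenius bound of Golowich et al. (2018). It works in Theorem 2 because the factor $h$ is large enough to absorb $T$.

## 6 Main Challenge of the Width-Free Bound and Proof Sketch

### 6.1 PAC-Bayesian Framework

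We use the PAC-Bayes theorem of McAllester (2003), in the form stated by Neyshabur et al. (2018). Fix a $\{0,1\}$-valued loss indexed by a parameter $\omega$, with expected value $\mathcal L(\omega)$ and empirical value $\hat{\mathcal L}(\omega)$. Fix also a prior $P$. With probability at least $1-\delta$, every posterior $Q$ satisfies

$$\mathbb E_Q\mathcal L\le\mathbb E_Q\hat{\mathcal L}+2\sqrt{\frac{2\big(KL(Q\|P)+\ln\frac{2m}\delta\big)}{m-1}}. \tag{3}$$

### 6.2 Main Challenge

Gaussian noise of size $s$ on each weight moves the output of a layer by about $s\sqrt h$. This is the source of the width factor. One can first sample about $r/\eta^2$ neurons from a layer to approximate the network to accuracy $\eta$, where $r$ bounds the stable ranks. Adding noise to the sampled network then costs a divergence of order $r^2/\eta^4$, even without an attack.

**Problem 1.** *Find a posterior with width-free divergence of order $\eta^{-2}$ that is $\eta$-accurate, simultaneously, at all perturbations the adversary needs to consider.*

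### 6.3 Reduction to a Finite Attack

The useful attack directions depend on $W_1$. We move them into the weights of a slightly larger network, so that the list of perturbations can be fixed in advance.

**Lemma 4.** *Let $f$ have $\|W_i\|_2\le1$ for all $i$. Let $U\in\mathbb R^{n\times T}$ contain the top $T$ right singular vectors of $W_1$, and suppose that every remaining singular value $\sigma$ satisfies $\epsilon\sigma\le\eta$. Let $\Theta$ be a $(1/K)$-net of the $\epsilon$-ball of $\mathbb R^T$, contained in that ball. Then*

$$f^\sharp(x,\theta)=\tfrac12f(x+U\theta)$$

*is a ReLU network whose layers have spectral and Frobenius norms at most those of $f$, and*

$$0\le\min_{\theta\in\Theta}M(2f^\sharp(x,\theta),y)-RM(f(x),y)\le2(\eta+1/K).$$

*Proof.* Only the first layer changes. It becomes $\frac12W_1[I,U]$, and $\|[I,U]\|_2\le\sqrt2$. The left inequality holds because $\|U\theta\|\le\epsilon$. Given $\|\xi\|\le\epsilon$, choose $\theta\in\Theta$ within $1/K$ of $U^\top\xi$. Then $\|W_1(\xi-U\theta)\|\le\eta+1/K$. The remaining layers are 1-Lipschitz, which gives the right inequality. ∎

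For $T=0$, the net is a single point.

### 6.4 Multilevel Perturbation Bound

**Lemma 5 (Key Lemma).** *There is an absolute constant $C_1$ with the following property. Fix $d,n,k$ and numbers $K,r_1,\dots,r_d\ge1$, with $r_{d+1}=1$. Suppose that*

$$\bar m\ge\max\{C_1,d,k,K,p,r_1,\dots,r_d\},\qquad p\ge\ell:=\ln\bar m .$$

*These numbers determine a family of predictors $F_\omega:\mathbb R^n\to\mathbb R^k$ and a prior $P$ such that, for every $d$-layer ReLU network $f$ with $\|W_i\|_2\le1$ and $\|W_i\|_F^2\le r_i$, some posterior $Q$ satisfies:*

1. *$KL(Q\|P)\le C\ell^5K^2S^2$, where $S=\sum_{i=1}^d\sqrt{r_i(r_{i+1}+p)}$.*
2. *For every set $\mathcal X$ of at most $e^p$ points in the unit ball,*
$$\mathbb P_{\omega\sim Q}\Big[\max_{x\in\mathcal X}\|F_\omega(x)-f(x)\|_\infty>1/K\Big]\le2/\bar m .$$

The construction draws samples of geometrically increasing size from each layer and adds noise of the same size $s$ to every sampled unit. A larger sample then sees each original neuron at a coarser resolution. Each sample estimates only the difference between two consecutive resolutions. Up to logarithms, every level contributes error $s\sqrt r$ and divergence $r/s^2$, whatever its size. The errors are sub-Gaussian, so $p$ is added to the stable rank instead of multiplying it.

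Theorem 1 follows by applying Lemma 5 to $f^\sharp$, with $p$ of order $(T+1)\ln(mk)$, and then using (3). Appendix A contains the proofs.

## 7 Extension of the Main Result

**Extension to General Attacks.** Suppose that the adversary may replace $x$ by any point of a prescribed nonempty set $\mathcal C(x)$, depending measurably on $x$. This includes all $\ell_p$ attacks.

**Theorem 6.** *If every $\mathcal C(x)$ lies in the Euclidean ball of radius $D$ about the origin, then Theorem 1 holds for the corresponding robust losses, with $B+\epsilon$ replaced by $D$ and $T$ replaced by $n$.*

The complexity term is then at most $D^2(\rho+dn)\Phi$, which is still independent of the hidden widths.

## 8 Conclusion

**Limitation.** The bound retains the product of spectral norms, and its constants and logarithms are not optimized. We do not claim that it is numerically nonvacuous. The proof uses the homogeneity of ReLU, whereas Shamir (2026) allows general Lipschitz activations and has a better dependence on depth when $B\Pi/\gamma$ is small. Our lower bound concerns guarantees that hold uniformly over a class, not a particular training algorithm. It does not settle the optimal dependence on depth.

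The width in the spectrally-normalized robust bound can be replaced by stable ranks and the attack dimension. The first quantity is present without an attack. The second is a cost of robustness that uniform bounds cannot avoid.

## A Proof of Theorems

### A.1 Two Probabilistic Tools

A random vector $\zeta$ has *variance proxy* $v$ if $\mathbb Ee^{\langle w,\zeta\rangle}\le e^{v\|w\|^2/2}$ for all $w$. By Gaussian concentration, a centered $a$-Lipschitz function of a standard Gaussian vector has variance proxy $a^2$.

The first lemma iterates the Gaussian linearization used by Hsu, Kakade and Zhang (2012).

**Lemma 7.** *Let $e_0=0,e_1,\dots,e_J$ be nonnegative and adapted to a filtration $(\mathcal F_j)$. Suppose that $e_j\le\|X_j+A_j\zeta_j\|$, where $X_j,A_j$ are $\mathcal F_{j-1}$-measurable and $\zeta_j$ has variance proxy 1 given $\mathcal F_{j-1}$. Suppose also that*

$$\|X_j\|^2\le e_{j-1}^2+a_j,\qquad\|A_j\|_F^2\le b_j,\qquad\|A_j\|_2^2\le\tau_j$$

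*for nonnegative constants with sums $a$, $b$ and $\tau>0$. Then, for $u\ge0$,*

$$\mathbb P\big[\max_je_j^2>2a+4b+4u\tau\big]\le e^{-u}.$$

*Proof.* Put $\alpha_j=(\tau+\tau_1+\dots+\tau_j)^{-1}\in[\frac1{2\tau},\frac1\tau]$. Then $\alpha_j\tau_j\le\frac12$ and $\alpha_j/(1-\alpha_j\tau_j)=\alpha_{j-1}$. For a standard Gaussian $g$, we have $e^{\alpha\|v\|^2/2}=\mathbb E_ge^{\sqrt\alpha\langle g,v\rangle}$. With $\Sigma=\alpha_jA_jA_j^\top$, this gives

$$\begin{aligned}
\mathbb E[e^{\alpha_je_j^2/2}\mid\mathcal F_{j-1}]
&\le\mathbb E_g\exp\big(\sqrt{\alpha_j}\langle g,X_j\rangle+\tfrac12g^\top\Sigma g\big)\\
&=\det(I-\Sigma)^{-1/2}\exp\big(\tfrac{\alpha_j}2X_j^\top(I-\Sigma)^{-1}X_j\big)\\
&\le\exp\big(\alpha_jb_j+\tfrac{\alpha_{j-1}}2(e_{j-1}^2+a_j)\big).
\end{aligned}$$

Hence $\exp\big(\alpha_je_j^2/2-\tau^{-1}\sum_{l\le j}(b_l+a_l/2)\big)$ is a supermartingale starting at 1. By the maximal inequality, it exceeds $e^u$ at some time with probability at most $e^{-u}$. Rearranging proves the claim. ∎

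**Lemma 8.** *Let $Y$ be a finite sum of independent positive semidefinite matrices of spectral norm at most $b$. If $\mathbb EY\preceq I$ and $\operatorname{tr}\mathbb EY\le r$, then $\mathbb P[\|Y\|_2>4]\le re^{-2/b}$.*

*Proof.* The matrix Chernoff moment bound (Tropp, 2012, Lemmas 3.4 and 5.8) gives $\mathbb E\operatorname{tr}e^{Y/b}\le\operatorname{tr}e^{(e-1)\mathbb EY/b}$. The eigenvalues of $\mathbb EY$ lie in $[0,1]$, so convexity yields

$$\mathbb E\big(e^{\|Y\|_2/b}-1\big)\le\mathbb E\operatorname{tr}(e^{Y/b}-I)\le r\big(e^{(e-1)/b}-1\big).$$

By Markov's inequality, the probability is at most $r(e^{(e-1)/b}-1)/(e^{4/b}-1)\le re^{-2/b}$. ∎

### A.2 Proof of Lemma 5

**Step 1: Parameters.** We choose a small absolute constant $c_0$, and then take $C_1$ large in terms of $c_0$. The constants $C$ within this proof do not depend on $c_0$. Put

$$L=\lceil10\log_2\bar m\rceil\le16\ell,\qquad\lambda=8\sqrt\ell,\qquad V=4\sqrt L,\qquad 
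s_i^2=\frac{c_0}{K^2\ell^2S}\sqrt{\frac{r_i}{r_{i+1}+p}} .$$

Then

$$\sum_{i=1}^ds_i^2(r_{i+1}+p)=\frac{c_0}{K^2\ell^2},\qquad\sum_{i=1}^d\frac{r_i}{s_i^2}=\frac{K^2\ell^2S^2}{c_0},\qquad\bar m^{-3}\le s_i\le1. \tag{4}$$

The lower bound on $s_i$ follows from $S\le\sqrt2\,\bar m^2$, which gives $s_i^2\ge c_0/(2\ell^2\bar m^{9/2})$.

For $1\le i<d$, let $q_{i,0}$ be the power of two in $[4\ell r_{i+1},8\ell r_{i+1})$, and put $q_{i,t}=4^tq_{i,0}$. Hidden layer $i$ of $F_\omega$ has levels $t=0,\dots,L-1$, with $q_{i,t}$ coordinates at level $t$. Its total size $n_i$ is at most $4^Lq_{i,0}\le\bar m^{23}$. Set $n_0=n$ and $n_d=k$.

Put $\lambda_0=0$ and $\lambda_t=\lambda$ for $t\ge1$. Let $\boldsymbol\lambda^{(i)}\in\mathbb R^{n_i}$ equal $\lambda_t$ on level $t$.

**Step 2: Predictors and prior.** Define the unit vector

$$\iota(v)=\begin{cases}\big(v/V,\sqrt{1-\|v\|^2/V^2}\big),&\|v\|\le V,\\(0,1),&\text{otherwise.}\end{cases}$$

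The parameter $\omega$ consists of $n_i\times(n_{i-1}+1)$ matrices $\Omega_i$ for $i\le d$ and $\Omega_i'$ for $i<d$. Starting from $v_0=x$, define

$$v_i=s_i\,\phi\big(\Omega_i\iota(v_{i-1})-\boldsymbol\lambda^{(i)}\big)-2s_i\,\phi\big(\Omega_i'\iota(v_{i-1})-\lambda\mathbf 1\big)\quad(i<d),\qquad F_\omega(x)=s_d\,\Omega_d\iota(v_{d-1}).$$

Under $P$, all entries are independent standard Gaussians. Nothing so far depends on $f$.

**Step 3: Balancing and sampling.** Given $f$, choose a power of two $N$ that is at least twice every hidden width and at least every $q_{i,L}$. We may assume that each hidden layer has $N$ neurons and that

$$\text{every column of }W_{i+1}\text{ has squared norm at most }2r_{i+1}/N\qquad(1\le i<d). \tag{5}$$

To see this, let $w_j$ be column $j$ of $W_{i+1}$ and put $N_j=\max\{1,\lceil N\|w_j\|^2/(2r_{i+1})\rceil\}$. Then $\sum_jN_j\le N$. Let $J$ be a matrix with $N$ rows whose columns have disjoint supports, column $j$ having $N_j$ nonzero entries equal to $N_j^{-1/2}$. We have $J^\top J=I$ and $\phi(Jv)=J\phi(v)$. Replacing $(W_i,W_{i+1})$ by $(JW_i,W_{i+1}J^\top)$ therefore preserves $f$, both matrix norms, and the column norms of $W_i$. Doing this at every hidden layer gives (5).

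Independently for each hidden layer, construct nested sets $I_N\supset I_{N/2}\supset\cdots$ as follows. Start with $I_N=[N]$. For a power of two $q<N$, divide $[N]$ into $q$ consecutive equal blocks. Each block contains two elements of $I_{2q}$, and an independent fair coin selects one of them for $I_q$. Thus $I_q$ has one uniform element in each block, independently across blocks. For layer $i$, define

$$R_{i,q}\,v=\sqrt{N/q}\,(v_j)_{j\in I_q},\qquad\text{so that}\qquad\mathbb ER_{i,q}^\top R_{i,q}=I .$$

By (5), we always have $\|W_{i+1}R_{i,q}^\top\|_F^2\le2r_{i+1}$. Let $\mathcal G$ be the event that

$$\|W_{i+1}R_{i,q}^\top\|_2\le2\qquad\text{for all }i<d\text{ and all powers of two }q\in[q_{i,0},N]. \tag{6}$$

Apply Lemma 8 to $W_{i+1}R_{i,q}^\top R_{i,q}W_{i+1}^\top$, with $b=2r_{i+1}/q$. This gives

$$\mathbb P[\mathcal G^c]\le\sum_{i,q}r_{i+1}e^{-q/r_{i+1}}\le2\bar m^{-2}\le1/\bar m .$$

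The event $\mathcal G$ does not depend on an input.

**Step 4: Posterior and divergence.** Let $R_i$ be the vertical stack of the matrices $R_{i,q_{i,t}}$ for $0\le t<L$. Put $R_0=I$, $R_d=I$ and $Z_i=R_iW_iR_{i-1}^\top$. Let $Q$ be the law of

$$\Omega_i=\frac V{s_i}[Z_i,0]+G_i,\qquad\Omega_i'=\frac V{2s_i}[Z_i,0]+G_i',$$

where $G_i,G_i'$ are standard Gaussian matrices, independent of one another and of the coins. Samples in different layers are independent, so $\mathbb E\|Z_i\|_F^2\le L^2r_i$. Convexity of the divergence and (4) give

$$KL(Q\|P)\le\sum_i\frac{V^2}{s_i^2}\,\mathbb E\|Z_i\|_F^2\le\frac C{c_0}\,\ell^5K^2S^2 .$$

This proves part 1.

**Step 5: Decomposition of the error.** Fix $\|x\|\le1$, and put $g_i=G_i\iota(v_{i-1})$ and $g_i'=G_i'\iota(v_{i-1})$. Given all coins and all earlier Gaussian matrices, $\iota(v_{i-1})$ is a fixed unit vector. Hence the $g_i,g_i'$ are standard Gaussian vectors, independent of one another and of the coins. Define an auxiliary process by $\tilde v_0=x$ and

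$$y_i=W_iR_{i-1}^\top\tilde v_{i-1},\qquad 
\tilde v_i=\phi\big(R_iy_i+s_i(g_i-\boldsymbol\lambda^{(i)})\big)-\phi\big(R_iy_i+2s_i(g_i'-\lambda\mathbf 1)\big).$$

If $\|\tilde v_i\|\le V$ for all $i<d$, induction gives $v_i=\tilde v_i$, and so

$$F_\omega(x)=y_d+s_dg_d. \tag{7}$$

Let $z_i$ be the pre-activation of layer $i$ of $f$. Then $\|z_i\|\le1$, $y_1=z_1$ and $z_d=f(x)$.

Fix $i<d$ and abbreviate $W=W_{i+1}$, $r=r_{i+1}$, $s=s_i$, $y=y_i$, $q_t=q_{i,t}$ and $D_q=R_{i,q}^\top R_{i,q}$. For $0\le t\le L$, define

$$\sigma_t=s\sqrt{q_t/N},\qquad\phi_t(u)=\mathbb E_{g\sim\mathcal N(0,1)}\,\phi\big(u+\sigma_t(g-\lambda_t)\big).$$

For $t<L$, put $\mu_t=\phi_t(y)-\phi_{t+1}(y)$. Since $\sigma_{t+1}=2\sigma_t$ and $\phi$ is 1-Lipschitz,

$$\|\mu_t\|_\infty\le(1+2\lambda)\sigma_t\le3\lambda\sigma_t. \tag{8}$$

By homogeneity, averaging level $t$ of $\tilde v_i$ over $(g_i,g_i')$ gives $R_{i,q_t}\mu_t$. Let $\zeta_*$ be $\tilde v_i$ minus its average over $(g_i,g_i')$. Then

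$$y_{i+1}=W\sum_{t<L}D_{q_t}\mu_t+WR_i^\top\zeta_* .$$

We have $D_N=I$ and $D_q-D_{2q}=R_{i,2q}^\top E_qR_{i,2q}$, where $E_q$ is diagonal, with $+1$ at the retained member of each pair and $-1$ at the other. Telescoping gives

$$y_{i+1}-z_{i+1}=X+\sum_{q=N/2,\,N/4,\dots,\,q_0}WR_{i,2q}^\top\zeta_q+WR_i^\top\zeta_*, \tag{9}$$

where

$$X=W\big(\phi_0(y)-\phi(z_i)-\phi_L(y)\big),\qquad\zeta_q=E_qR_{i,2q}\sum_{t<L:\,q_t\le q}\mu_t .$$

We bound the three kinds of term in turn.

*The bias $X$.* Suppose that $\|y-z_i\|\le1$, so that $\|y\|\le2$. Jensen's inequality gives

$$\|\phi_0(y)-\phi(z_i)\|^2\le\|y-z_i\|^2+s^2q_0,$$

and $s^2q_0\le8\ell s^2r\le1$ by (4). For every real $u$,

$$0\le\phi_L(u)\le(u-\sigma_L)_++\sigma_L\,\mathbb E(g-\lambda+1)_+\le\frac{u^2}{4\sigma_L}+\sigma_L\bar m^{-24}.$$

The number $\kappa=\sigma_L\sqrt N=2^Ls\sqrt{q_0}$ lies in $[\bar m^7,2\bar m^{10}]$. Using (5),

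$$\|W\phi_L(y)\|\le\sqrt{2r/N}\,\|\phi_L(y)\|_1\le\sqrt{2r}\,\big(\kappa^{-1}+\kappa\bar m^{-24}\big)\le\bar m^{-6}\le s^2 .$$

Consequently,

$$\|X\|^2\le\|y-z_i\|^2+12\,\ell s^2r. \tag{10}$$

*The coin terms.* Condition on the earlier layers and on the coins that determine $I_{2q}$. By (8) and the geometric growth of $\sigma_t$, each coordinate of $\zeta_q$ has square at most $18\lambda^2s^2\min\{1,q_{L-1}/q\}$. The coordinates come in pairs, each multiplied by an independent sign. Thus $\zeta_q$ has conditional variance proxy

$$36\lambda^2s^2\min\{1,q_{L-1}/q\}.$$

The sum of these proxies over $q$ is at most $72L\lambda^2s^2$.

*The Gaussian term.* Given the earlier layers and the coins of layer $i$, the coordinates of $\zeta_*$ are independent centered $\sqrt5s$-Lipschitz functions of Gaussians. Hence $\zeta_*$ has conditional variance proxy $5s^2$. Also $\|WR_i^\top\|_F^2\le2Lr$, and (6) for layer $i$ implies $\|WR_i^\top\|_2^2\le4L$.

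**Step 6: Accumulation over layers.** Go through the layers in order. Within each layer, reveal the terms of (9) from left to right, and let the current error be the norm of the partial sum. The first step of a layer has no noise term and is controlled by (10).

Stop before a step if the current error exceeds 1, or if a sample already revealed violates (6). After stopping, set all errors to zero. This decision depends only on the past. Lemma 7 therefore applies after each noise vector is normalized to have variance proxy 1, with

$$a+b\le C\ell^2\sum_is_i^2r_{i+1},\qquad\tau\le C\ell^2\sum_is_i^2 .$$

Take $u=5p$. By (4), outside an event of probability $e^{-5p}$, every squared error is at most $Cc_0/K^2\le1/(4K^2)$. If $\mathcal G$ also holds, the process never stops, and

$$\|y_i-z_i\|\le1/(2K)\qquad\text{for all }i\le d. \tag{11}$$

**Step 7: The norm of $\tilde v_i$.** Condition on a value of $y=y_i$ with $\|y\|\le2$. The coins and Gaussians of layer $i$ are independent of $y$.

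First clip every coordinate of $g_i,g_i'$ to $[-\lambda,\lambda]$. The clipping error $\|(|g_i|-\lambda)_+\|$ is a 1-Lipschitz function of $g_i$, with mean at most $(n_ie^{-\lambda^2/2})^{1/2}\le1$. The same holds for $g_i'$. Except with probability $2e^{-5p}$, clipping therefore changes $\tilde v_i$ by at most $3s(1+\sqrt{10p})\le1$.

After clipping, coordinates at level 0 have magnitude at most $5\lambda s$. Their squares sum to at most $25\lambda^2s^2q_0\le Cc_0\le1$.

At a level $t\ge1$, a coordinate has the form $\phi(u-\alpha)-\phi(u-\alpha')$, where $u$ is a coordinate of $R_{i,q_t}y$ and $\alpha,\alpha'\in[0,4\lambda s]$. Its square is at most $\min\{u^2,\beta\}$, where $\beta=16\lambda^2s^2\le Cc_0/p$. Within the level, these upper bounds are independent, lie in $[0,\beta]$, and have total mean at most $\|y\|^2\le4$. By the scalar Chernoff bound, their sum exceeds 8 with probability at most

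$$e^{(4(e-1)-8)/\beta}\le e^{-1/\beta}\le e^{-5p}.$$

Thus $\|\tilde v_i\|\le\sqrt{8L}+1\le V$, except with conditional probability $(L+1)e^{-5p}$.

**Step 8: Conclusion.** Except with probability $2ke^{-5p}$, we have $s_d\|g_d\|_\infty\le s_d\sqrt{10p}\le1/(2K)$. Combining this with (7), (11) and Step 7,

$$\mathbb P\big[\mathcal G\text{ and }\|F_\omega(x)-f(x)\|_\infty>1/K\big]\le\big(1+d(L+1)+2k\big)e^{-5p}\le e^{-2p}.$$

Sum over $x\in\mathcal X$ and add $\mathbb P[\mathcal G^c]$ once. The total is at most $e^{-p}+1/\bar m\le2/\bar m$, which proves part 2. ∎

### A.3 Proof of Theorem 1

Put $\bar\gamma=\gamma/((B+\epsilon)\Pi)$ and $S_0=\sum_i\sqrt{r_i(r_{i+1}+T)}\ge d$, so that

$$(B+\epsilon)^2\Psi/\gamma^2=S_0^2/\bar\gamma^2 .$$

If $\bar\gamma>2$, then $\hat R_\gamma=1$. If $S_0^2/\bar\gamma^2>m$, the claimed bound exceeds 1. We may exclude both cases. Then $S_0^2\le4m$, so $d$, $T$ and every $r_i$ are at most $4m$. The integer $K=\lceil48/\bar\gamma\rceil$ satisfies

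$$48/K\le\bar\gamma\le50/K,\qquad K\le50\sqrt m .$$

Call $(K,T,\lceil r_1\rceil,\dots,\lceil r_d\rceil)$ the *type* of the network. Set $\bar m=C_2(mk)^2$, for a large absolute constant $C_2$, and $\ell=\ln\bar m$. There are at most $\bar m^{d+2}$ types.

For each type, put $p=(T+1)\ell\le\bar m$. Fix a $(1/K)$-net $\Theta$ inside the ball of radius $\bar\epsilon=\epsilon/(B+\epsilon)$ in $\mathbb R^T$, with $|\Theta|\le(1+2K)^T\le e^p$. Take $F_\omega$ and $P$ from Lemma 5, with input dimension $n+T$ and norm budgets $\lceil r_i\rceil$. Writing $\bar x=x/(B+\epsilon)$, define

$$\mu_\omega(x,y)=\min_{\theta\in\Theta}M\big(2F_\omega(\bar x,\theta),y\big),$$

and use the loss $\mathbf 1\{\mu_\omega(x,y)\le31/K\}$. The loss and prior are fixed by the type. With probability at least $1-\delta$, inequality (3) holds for all types, with $\delta$ replaced by $\delta/\bar m^{d+2}$.

Now take a network of a given type, and divide each layer by its spectral norm. By homogeneity, the robust margin of the normalized network at $\bar x$, with attack radius $\bar\epsilon$, is

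$$\mu(x,y)=\frac{RM(f_{\mathbf w}(x),y)}{(B+\epsilon)\Pi}.$$

By (1), Lemma 4 applies to the normalized network with $\eta=\bar\gamma/4$. Its error is $2(\eta+1/K)\le27/K$. Let $Q$ be the posterior that Lemma 5 assigns to $f^\sharp$. The points $(\bar x,\theta)$, $\theta\in\Theta$, lie in the unit ball. For each $(x,y)$, with $Q$-probability at least $1-2/\bar m$, we therefore have

$$\mu-4/K\le\mu_\omega\le\mu+31/K. \tag{12}$$

Under (12), $\mu\le0$ implies $\mu_\omega\le31/K$, and $\mu_\omega\le31/K$ implies $\mu\le35/K\le\bar\gamma$. Averaging over $\mathcal D$ and over the training set gives

$$R_0(f_{\mathbf w})\le\mathbb E_Q\mathcal L+2/\bar m,\qquad\mathbb E_Q\hat{\mathcal L}\le\hat R_\gamma(f_{\mathbf w})+2/\bar m .$$

Since $\lceil r_i\rceil(\lceil r_{i+1}\rceil+p)\le6\ell\,r_i(r_{i+1}+T)$, Lemma 5 gives $KL(Q\|P)\le C\ell^6S_0^2/\bar\gamma^2$. Hence

$$R_0(f_{\mathbf w})-\hat R_\gamma(f_{\mathbf w})\le\frac4{\bar m}+C\sqrt{\frac{\ell^6S_0^2/\bar\gamma^2+(d+2)\ell+\ln(2m/\delta)}m}.$$

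Finally, $S_0^2/\bar\gamma^2\ge d^2/4$ and $\ell\le C\ln(mk)$. The first term under the root thus absorbs everything except $\ln(1/\delta)$. ∎

### A.4 Proof of Theorem 6

Follow Section A.3 with $D$ in place of $B+\epsilon$ and $T=n$, applying Lemma 5 directly to the normalized network on $\mathbb R^n$. Fix a $(1/K)$-net inside the unit ball with at most $(1+2K)^n\le e^p$ points. Let $\Theta(x)$ consist of its points at distance less than $2/K$ from $\mathcal C(x)/D$, and put

$$\mu_\omega(x,y)=\min_{\theta\in\Theta(x)}M(F_\omega(\theta),y).$$

The normalized network is 1-Lipschitz. Hence $|\mu_\omega-\mu|\le6/K$ with $Q$-probability at least $1-2/\bar m$. This implies (12), and the rest of the proof is unchanged. ∎

### A.5 Proof of Theorem 3

The notation introduced in this section is local to it. We begin with a standard expander construction.

**Lemma 9.** *Let $N'$ and $\Delta$ be powers of two, and let $\alpha=2^{-11}\Delta^{-2}$. There is a $0/1$ matrix $H$ with $N'$ columns, at most $8N'/\Delta$ rows, $\Delta$ ones in each row, and at most 8 ones in each column, such that*

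$$\|Hv\|_1\ge\|v\|_1\qquad\text{for all }v\in\{0,\pm1\}^{N'}\text{ with }\|v\|_1\le\alpha N'.$$

*Proof.* If $\alpha N'<1$, take no rows. Otherwise take eight independent uniform partitions of $[N']$ into parts of size $\Delta$, and use the indicators of the parts as rows.

Fix a set of size $w\le\alpha N'$. Reveal the positions of its elements one at a time in each partition. A *collision* occurs when an element lands in a part containing an earlier element. Each of the $8w$ trials is a collision with conditional probability at most $w\Delta/N'$. The probability that some set of size $w$ has at least $2w$ collisions is thus at most

$$(eN'/w)^w\,2^{8w}(w\Delta/N')^{2w}\le(e/8)^w .$$

These bounds sum to less than 1 over $w\ge1$. Choose partitions for which none of these events occurs. At least $8w-2\cdot2w=4w$ parts then meet each such set exactly once. Apply this to the support of $v$. ∎

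**Step 1: A family of sign matrices.** Let $N=2^J$ be the largest power of two at most $\tau/C_3$, and put $A=\lfloor c_1NB^2/\epsilon^2\rfloor$. The small constant $c_1$ and the large constant $C_3\ge15$ are fixed in Steps 3 and 4. Taking the constant in the theorem large enough ensures $A\ge N\ge8$.

Put $N_j=2^{-j}N$. For $j\ge1$, let $\Delta_j$ be the power of two in $[2^{12}j^4,2^{13}j^4)$, and put $\alpha_j=2^{-11}\Delta_j^{-2}$. For $j\ge0$, put $\beta_j=\alpha_{j+1}/10$. For $1\le j\le J$, take $H_j$ from Lemma 9 with parameters $N_j,\Delta_j$.

The *syndrome* of $z\in\{\pm1\}^N$ is the list of all vectors $H_j(z|_I)$, where $1\le j\le J$ and $I$ is a dyadic interval of length $N_j$. The binary logarithm of the number of possible syndromes is at most

$$\sum_j\frac{8N}{\Delta_j}\log_2(\Delta_j+1)\le\sum_j\frac{8N}{\sqrt{\Delta_j}}\le\frac N4 .$$

Since $A\ge N$, at least half of the matrices $Z\in\{\pm1\}^{N\times A}$ satisfy $\|Z\|_2\le C\sqrt A$ (Vershynin, 2018, Theorem 4.4.5). Among them is a family $\mathcal Z$ of size at least $2^{3NA/4-1}$ in which the syndrome of column $a$ depends only on $a$.

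The Sauer–Shelah lemma says that a family of more than $\sum_{l\le s}\binom{NA}l$ sign patterns realizes every pattern on some set of more than $s$ coordinates. We have

$$\sum_{l\le NA/8}\binom{NA}l\le(8e)^{NA/8}<|\mathcal Z| .$$

Hence $\mathcal Z$ realizes every sign pattern on a set $\mathcal I\subset[N]\times[A]$ of size

$$m_0:=|\mathcal I|\ge NA/8\ge c\,\tau^2B^2/\epsilon^2=c\,\tau B^2\Lambda^2/\gamma^2 .$$

**Step 2: A verifier for one entry.** Fix $(b,a)\in\mathcal I$ and $Z\in\mathcal Z$, and let $z$ be column $a$ of $Z$. Let $z^j$ be its restriction to the dyadic interval of length $N_j$ containing $b$. Thus $z^0=z$ and $z^J=Z_{ba}$. The vector $\sigma^j=H_jz^j$ depends on $(b,a)$ but not on $Z$.

A *certificate* is a list $u=(u^1,\dots,u^J)$ with $u^j\in\mathbb R^{N_j}$. Put $u^0=z$, and write $u^{j-1,0},u^{j-1,1}$ for the two halves of $u^{j-1}$. Let $\chi_{j,o}=0$ for the half $o$ that corresponds to the interval containing $b$, and $\chi_{j,o}=2$ for the other. Let $\bar u^j$ be a nearest sign vector to $u^j$. Define

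$$\pi_j=\frac1{N_j}\Big[\sum_{o\in\{0,1\}}\sum_{l=1}^{N_j}\big(|u^j_l-u^{j-1,o}_l|-\chi_{j,o}\big)_++\|u^j-\bar u^j\|_1+\|H_ju^j-\sigma^j\|_1\Big],$$

$$\mathcal V(u)=2\sum_{j=1}^J\frac{\pi_j}{\beta_j}+2\phi(u^J+1)-1 .$$

We claim three properties.

- (i) If $Z_{ba}=-1$, the certificate $u^j=z^j$ gives $\mathcal V=-1$.
- (ii) If $Z_{ba}=1$, every certificate gives $\mathcal V>1$.
- (iii) In either case, $\mathcal V(0)>1$.

In (i), all $\pi_j$ vanish. In (iii), $\pi_1\ge1$.

Property (ii) is immediate if some $\pi_j>\beta_j$, so assume $\pi_j\le\beta_j$ for all $j$. We prove by induction that $e_j:=\|u^j-z^j\|_1/N_j\le9\beta_j$, starting from $e_0=0$. The first two terms of $\pi_j$ give

$$\|\bar u^j-z^j\|_1/N_j\le\pi_j+2e_{j-1}\le\beta_j+18\beta_{j-1}\le2\alpha_j .$$

Lemma 9 therefore applies to $(\bar u^j-z^j)/2$, and

$$\|\bar u^j-z^j\|_1\le\|H_j(\bar u^j-z^j)\|_1\le8\|\bar u^j-u^j\|_1+\|H_ju^j-\sigma^j\|_1 .$$

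It follows that $e_j\le9\pi_j\le9\beta_j$. At the last level, $|u^J-1|\le9\beta_J<1$. Thus $u^J>0$ and $\mathcal V>1$.

**Step 3: Realization as a network.** For $\chi\ge0$,

$$(|t|-\chi)_+=\phi(t-\chi)+\phi(-t-\chi),\qquad\operatorname{dist}(t,\{\pm1\})=|t-1|+|t+1|-|t|-\phi(1).$$

These identities express the verifier as

$$\mathcal V=\sum_\nu c_\nu\,\phi\big(\langle l_\nu,u\rangle+\langle l'_\nu,z\rangle+\theta_\nu\big), \tag{13}$$

with at most $15N_j$ units at level $j$. The last two terms of $\mathcal V$ are assigned to level $J$. Put $\kappa_j=2/\beta_j\le Cj^8$. A unit at level $j$ satisfies

$$|c_\nu|\le\kappa_j/N_j,\qquad\|l_\nu\|\le\kappa_j,\qquad|\theta_\nu|\le\kappa_j,$$

and $l_\nu$ involves only levels $j-1$ and $j$. The vector $l'_\nu$ is zero except at $2N$ units of level 1. There it is a signed coordinate vector, and each coordinate of $z$ is used twice. Among the coefficients, only the offsets $\theta_\nu=\theta_\nu(b,a)$ depend on $(b,a)$, and none depends on $Z$.

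The network input has three blocks $(\xi,\psi,\zeta)$. The first lies in $\mathbb R^A$, the second has one coordinate per unit, and the third has the shape of a certificate. Decode the input linearly by

$$z=\frac2BZ\xi,\qquad\theta_\nu=\frac{10j\kappa_j\sqrt{N_j}}B\,\psi_\nu,\qquad u^j=\frac{2j\sqrt{N_j}}\epsilon\,\zeta^j,$$

where $j$ in the middle formula is the level of $\nu$. Let the first output of $f_Z$ be $2\gamma$ times the sum in (13), and let its second output be zero. This is a two-layer ReLU network with at most $15N\le\tau$ hidden units.

Multiply the incoming weights of each level-$j$ unit by $j\kappa_j/\sqrt{N_j}$, and divide its outgoing weight by the same number. Then

$$\|W_2\|_F^2\le4\gamma^2\sum_j15/j^2\le100\gamma^2 .$$

The weights on $\xi$ have total squared norm at most $16\kappa_1^2A/B^2$. For a level-$j$ unit, the weight on $\psi$ is $10j^2\kappa_j^2/B$, and the weights on $\zeta$ have norm at most $3j^2\kappa_j^2/\epsilon$. Since $\epsilon\le B$ and $c_1\le1$,

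$$\|W_1\|_F^2\le\frac{CA}{B^2}+\frac{CN}{\epsilon^2}\sum_{j\ge1}2^{-j}j^4\kappa_j^4\le\frac{CN}{\epsilon^2}.$$

For $C_3$ large enough, $\|W_1\|_F\|W_2\|_F\le\Lambda$. Hence $f_Z\in\mathcal H$.

**Step 4: Robust margins.** For $(b,a)\in\mathcal I$, define $x_{ba}$ as follows. Its block $\xi$ is $B/2$ times the $a$-th coordinate vector, its block $\psi$ encodes the offsets $\theta_\nu(b,a)$, and $\zeta=0$. This point does not depend on $Z$. Since $\|\psi\|^2\le\frac{B^2}{100}\sum_j15/j^2\le B^2/4$, we have $\|x_{ba}\|\le B$.

By (iii), the clean margin of label 1 exceeds $2\gamma$ at every $x_{ba}$. If $Z_{ba}=-1$, the certificate in (i) is encoded by a perturbation of squared norm $\frac{\epsilon^2}4\sum_jj^{-2}\le\epsilon^2$. The robust margin is then at most $-2\gamma$.

Suppose that $Z_{ba}=1$, and consider any perturbation of norm at most $\epsilon$. Its $\zeta$-part leaves (13) above 1, by (ii). Its $\xi$-part changes (13) by at most

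$$\frac{2\kappa_1}{N_1}\cdot\sqrt N\cdot\frac{2\epsilon}B\|Z\|_2\le C\,\frac\epsilon B\sqrt{\frac AN}\le C\sqrt{c_1}\le\frac14,$$

for $c_1$ small enough. By Cauchy–Schwarz, its $\psi$-part changes (13) by at most

$$\frac{10\epsilon}B\Big(\sum_{j\le J}15j^2\kappa_j^4\Big)^{1/2}\le\frac{C\epsilon J^{18}}B\le\frac14,$$

using $J\le\log_2\tau$ and the assumption on $B/\epsilon$. The robust margin therefore exceeds $\gamma$.

We have shown that, for every subset of the $m_0$ points, some $f_Z\in\mathcal H$ has robust margin above $\gamma$ on that subset and below zero on its complement. In particular, the points are distinct. Each such network has clean margin above $\gamma$ at all of them.

**Step 5: The generalization gap.** Let $\mathcal D$ be uniform on the examples $(x_{ba},1)$. Every $f_Z$ has $L_\gamma(f_Z)=0$. If $m\le m_0/2$, choose the network that is robust exactly on the sampled points. This proves part 1.

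For part 2, let $\hat p_x$ be the empirical frequency of $x$. Choose the network that is robust exactly where $\hat p_x\ge1/m_0$. Its gap is

$$R_0-\hat R_\gamma=\frac12\sum_x|\hat p_x-1/m_0| .$$

The centered binomial variable $Y=m\hat p_x-m/m_0$ has variance $v\ge m/(2m_0)\ge1/4$, and $\mathbb EY^4\le3v^2+v\le7v^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt{v/7}$. The expected gap is therefore at least

$$\frac{m_0}{2m}\sqrt{\frac m{14m_0}}\ge\frac18\sqrt{\frac{m_0}m}. \qquad ∎$$
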